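# A Tower-Type Lower Bound for α-Strongly Monotone Variational Inequalities With 2 < α < 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $2<\alpha<3$. We study solvable variational inequalities whose set-valued operator is bounded and $\alpha$-strongly pseudomonotone, with no hypothesis on the Banach space. With a suitable auxiliary function, the auxiliary problem method converges at a rate independent of the space. Our main result is that no such rate is elementary. On one compact convex subset of a reflexive space, every method needs, in the worst case, a tower of exponentials of height $c\log(1/\varepsilon)$ evaluations to reach accuracy $\varepsilon$. This holds even for randomized methods and $\alpha$-strongly monotone operators. For $\alpha$-strongly monotone subdifferentials of Lipschitz convex functions, polynomially many evaluations suffice.

## §1 Introduction

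Let $C$ be a nonempty closed convex subset of a real Banach space $X$, and let $T$ be a set-valued operator from $C$ into $X^*$. We consider the problem

$$(P)\qquad \text{find } x^*\in C,\ y^*\in T(x^*)\ \text{ with }\ \langle y^*,z-x^*\rangle\ge0\quad\forall z\in C.$$

The operator is *$\alpha$-strongly monotone* if $\langle y_2-y_1,x_2-x_1\rangle\ge\|x_2-x_1\|^\alpha$ whenever $y_i\in T(x_i)$. It is *$\alpha$-strongly pseudomonotone* if, for the same pairs,

$$\langle y_1,x_2-x_1\rangle\ge0\ \Longrightarrow\ \langle y_2,x_2-x_1\rangle\ge\|x_2-x_1\|^\alpha .$$

Here and below, constants are normalized to one by scaling $T$ and $C$.

**Assumption 1.** The values of $T$ are nonempty subsets of the unit ball of $X^*$, the operator is $\alpha$-strongly pseudomonotone, and $(P)$ has a solution $x^*$.

The solution is then unique. Following Cohen [2] and El Farouq [3], Theorem 3.10 of [1] obtains strong convergence of the auxiliary problem method for such operators. It assumes a strongly convex auxiliary function and gives no rate. Rates for related methods, as in [4], contain a constant attached to the auxiliary function. We ask what the hypotheses on the operator guarantee by themselves.

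A *method* knows $X$, $C$, $\alpha$ and $\varepsilon$, may randomize, and has unlimited computing power. It evaluates $T$ at points of $C$, and must return a point of $C$ within $\varepsilon$ of $x^*$ with probability at least $1/2$. Let $N_\alpha(\varepsilon)$ be the least number of evaluations that suffices for all problems satisfying Assumption 1. Put $\operatorname{tow}(0)=1$ and $\operatorname{tow}(r+1)=2^{\operatorname{tow}(r)}$.

**Theorem 1.1.** *Let $2<\alpha<3$. There is $c=c(\alpha)>0$ such that, for all small $\varepsilon>0$,*

$$\operatorname{tow}\big(\lfloor c\log(1/\varepsilon)\rfloor\big)\le N_\alpha(\varepsilon)<\infty .$$

*The auxiliary problem method gives the finite upper bound. The lower bound holds on a single compact convex subset of a reflexive space, for $\alpha$-strongly monotone operators, even if each evaluation reveals the whole set $T(x)$.*

Thus a uniform rate exists, but it is slower than $1/\log\log\cdots\log k$ for any fixed number of logarithms. The corresponding rate for convex minimization is polynomial (Corollary 3.4). For $\alpha\ge3$ there is no uniform rate (Remark 5.2). Our lower bound does not cover $\alpha=2$, and our upper bound is not explicit.

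The closest earlier work that we know concerns convex functions. Borwein, Guirao, Hájek and Vanderwerff [5] showed that a uniformly convex function bounded on a ball forces superreflexivity. Srebro, Sridharan and Tewari [6] showed that mirror descent is nearly optimal for online convex optimization.

In §3 we use the spreading models of Brunel and Sucheston [7] and Enflo's tree method [8], as developed for functions in [9]. The recursion in §4, from $2^d$ points to about $d$ points, is modelled on deterministic coin tossing [10] and private learning of thresholds [11]. In the latter subject, Ramsey arguments supply the opposite bound [12]. The main new step is to carry out such a recursion while preserving monotonicity.

## §2 Preliminaries

In this section we record three known results, state the algorithm, and put pseudomonotonicity in a symmetric form. An *$\varepsilon$-tree* is a binary tree of points in which each nonterminal point is the midpoint of its two children, and these children are at least $\varepsilon$ apart.

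**Proposition 2.1** [13]. *If a bounded set $C$ is not relatively weakly compact, there are $x_i\in C$ and $f_j\in X^*$, with $\|f_j\|\le1$, such that the two iterated limits of $f_j(x_i)$ exist and differ.*

**Proposition 2.2** [14, Chapter 5]. *A weakly compact convex set contains no infinite $\varepsilon$-tree.*

**Proposition 2.3** (Shih and Tan; a special case of [1, Proposition 3.1]). *If $X$ is finite-dimensional, $C$ is compact, and $T$ is monotone and upper semicontinuous with nonempty compact convex values, then $(P)$ has a solution.*

**Algorithm 1.** Let $M$ be convex and continuous on $X$, and take $x_0\in C$ and $p_0\in\partial M(x_0)$. Given $s_k>0$ and $y_k\in T(x_k)$, find $x_{k+1}\in C$ and $p_{k+1}\in\partial M(x_{k+1})$ such that

$$\langle s_ky_k+p_{k+1}-p_k,\ z-x_{k+1}\rangle\ge0\quad\forall z\in C. \tag{1}$$

When $C$ is weakly compact, such a pair exists: minimize $M+\langle s_ky_k-p_k,\cdot\rangle$ over $C$ and apply the sum rule.

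**Lemma 2.4.** *Let $\alpha>1$. Under Assumption 1, every selection $F$ of $T$ satisfies*

$$\|Fx\|\le1,\qquad \max\{\langle Fx,x-z\rangle,\langle Fz,z-x\rangle\}\ge2^{1-\alpha}\|x-z\|^\alpha\quad(x,z\in C). \tag{2}$$

*Moreover, (2) implies $\operatorname{diam}C\le2$.*

Proof : Let $w=(x+z)/2$. One of $\langle Fw,x-w\rangle$ and $\langle Fw,z-w\rangle$ is nonnegative, and pseudomonotonicity for that pair gives (2). The maximum in (2) is at most $\|x-z\|$, which bounds the diameter. □

## §3 Convergence Results Without Strong Convexity

We first show that (2) forces weak compactness when $\alpha<3$. We then construct an auxiliary function and obtain a uniform rate. Throughout, we translate $C$ so that $0\in C$.

**Theorem 3.1.** *Let $2<\alpha<3$. A convex set $C$ carrying a map $F$ with (2) is relatively weakly compact.*

Proof : Otherwise take $x_i,f_j$ from Proposition 2.1, with iterated limits differing by $\theta>0$. For a signed measure $\sigma$ carried by real numbers $t_1<\dots<t_k$, put $x_\sigma=\sum_i\sigma(\{t_i\})x_{n_i}$. Write $\operatorname{Lim}$ for $\lim_{n_1}\cdots\lim_{n_k}$ along a fixed free ultrafilter. For a probability measure $\mu$ on the same points, define

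$$|\sigma|=\operatorname{Lim}\|x_\sigma\|,\qquad b(\mu,\sigma)=\operatorname{Lim}\langle Fx_\mu,x_\sigma\rangle .$$

These quantities are unchanged by adding points of mass zero and by increasing relabellings. Also $b$ is linear in $\sigma$, we have $|b(\mu,\sigma)|\le|\sigma|\le2\|\sigma\|_1$, and

$$\max\{b(\mu,\mu-\nu),\,b(\nu,\nu-\mu)\}\ge2^{1-\alpha}|\mu-\nu|^\alpha . \tag{3}$$

Let $\|\sigma\|_K=\sup_t|\sigma(-\infty,t]|$. Testing with $f_j$, and inserting the limit in $j$ between two consecutive limits, gives $|\sigma|\ge\theta\|\sigma\|_K$ when $\sigma$ has total mass zero.

*Step 1.* Put $d_i=\delta_{2i}-\delta_{2i-1}$ and $a_k=|d_1+\dots+d_k|$. We claim that $a_k=o(k)$. If not, subadditivity gives $a_k\ge ck$ for all $k$, with $c>0$.

Deleting a term from $\sum c_id_i$ does not increase its seminorm. Indeed, we may move that term to each of many consecutive pairs of points in the same gap, and the average telescopes. If all $c_i\ge0$, adding $N$ successive shifts and deleting the end terms gives

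$$N\Big|\sum_{i\le k}c_id_i\Big|\ge a_{N-k+1}\sum_i c_i .$$

Hence $|\sum c_id_i|\ge\frac c2\sum|c_i|$ for arbitrary signs, and so $|\sigma|\ge\frac c4\|\sigma\|_1$ for every $\sigma$.

Take a uniformly random chain $A_1\subset\dots\subset A_{2m}=\{1,\dots,n4^m\}$ with $\#A_j=n2^j$. Let $u_j$ be uniform on $A_j$, and let $\mu$ and $\nu$ be the averages of the $u_j$ with odd and even $j$, respectively. On $A_j\setminus A_{j-1}$, with $A_0=\emptyset$, the density of $\mu-\nu$ has modulus at least $1/(2m\,\#A_j)$. Thus $\|\mu-\nu\|_1\ge1/2$.

Condition on the odd sets, and let $j<2m$ be even. Then $u_j$ has mean $\frac13u_{j-1}+\frac23u_{j+1}$, and $b(\mu,u_j)$ has variance $O(1/n)$, by sampling without replacement. Summing over $j$ gives $\mathbb E|b(\mu,\mu-\nu)|=O(1/m+n^{-1/2})$. The same holds with the parities exchanged. This contradicts (3) for large $m,n$, and proves the claim.

Now write $a_k\le\epsilon k+K_\epsilon$. Decomposing the distribution function of a measure $\sigma$ of mass zero into level sets, we obtain

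$$|\sigma|\le\epsilon\|\sigma\|_1+2K_\epsilon\|\sigma\|_K\qquad(\epsilon>0). \tag{4}$$

*Step 2.* Let $\mu_n$ be uniform on $\{1/n,\dots,1\}$, and let $g_n=b(\mu_n,\delta_{i/n})$ on $((i-1)/n,i/n]$. Pass to a subsequence with $g_n\to g$ weak\* in $L^\infty[0,1]$. For an increasing diffeomorphism $\varphi$ of $[0,1]$, set $L(\varphi)=\int g(1-\varphi')$.

The image $\nu_n$ of $\mu_n$ under $\varphi^{-1}$ is within $O(1/n)$, in $\|\cdot\|_K$, of $\sum_i[\varphi(\frac in)-\varphi(\frac{i-1}n)]\delta_{i/n}$. By (4), $b(\mu_n,\mu_n-\nu_n)\to L(\varphi)$. Relabelling by $\varphi$ shows likewise that $b(\nu_n,\nu_n-\mu_n)\to L(\varphi^{-1})$. Therefore

$$\max\{L(\varphi),L(\varphi^{-1})\}\ge2^{1-\alpha}\theta^\alpha\|\varphi-\mathrm{id}\|_\infty^\alpha . \tag{5}$$

*Step 3.* Put $D(\varphi)=\frac12[L(\varphi)+L(\varphi^{-1})]$ and $E(\varphi)=\frac12[L(\varphi)-L(\varphi^{-1})]$. Both are additive for diffeomorphisms with disjoint supports.

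By (5), $g$ is not constant on $[\frac12,1]$. Choose a smooth $v$ supported in $(\frac12,1)$ with $\int gv'=-1$. Then $\chi_s=\mathrm{id}+sv$ has $L(\chi_s)=s$ and $L(\chi_s^{-1})=-s+O(s^2)$. If $\varphi$ is supported in $[0,\frac12]$ and $E(\varphi)$ is small, applying (5) to $\varphi\circ\chi_{-E(\varphi)}$ gives

$$2^{1-\alpha}\theta^\alpha\|\varphi-\mathrm{id}\|_\infty^\alpha\le D(\varphi)+O(E(\varphi)^2). \tag{6}$$

Fix a smooth diffeomorphism $\gamma\ne\mathrm{id}$ of $\mathbb R$ supported in $[0,1]$. For small $\eta$ and $a\in[0,\frac14]$, let $\varphi_a(t)=a+\eta\gamma((t-a)/\eta)$. Then $|E(\varphi_a)|\le2\eta$, and the left side of (6) is $p=c'\eta^\alpha$ with $c'>0$.

Order any $\eta$-separated points $a_1,\dots,a_k$ by the value of $E(\varphi_{a_i})$. Apply (6) to $\varphi_{a_1}$, to $\varphi_{a_k}$, and to every $\varphi_{a_i}\circ\varphi_{a_{i+1}}^{-1}$. The values of $|E|$ involved sum to $O(\eta)$, so

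$$\sum_i\big(p-2D(\varphi_{a_i})\big)\le O(\eta^2).$$

Use this on those points of each translate of $\eta\mathbb Z$ where the summand is positive, and integrate over the translates. We get $\int_0^{1/4}(p-2D(\varphi_a))_+\,da=O(\eta^3)$.

On the other hand, $2D(\varphi_a)=\int g(t)\,q((t-a)/\eta)\,dt$ with $q=2-\gamma'-(\gamma^{-1})'$. We have $\int q=0$, and also $\int tq(t)\,dt=0$ because $\int_0^1(\gamma+\gamma^{-1})=1$. Fix a nonzero smooth $w$ supported in $(0,\frac14)$ with $0\le w\le1$. Taylor's formula gives $\int w(a)D(\varphi_a)\,da=O(\eta^3)$. Hence $p=O(\eta^3)$, contradicting $\alpha<3$. □

Using this, we can build the auxiliary function from the set $C$ alone.

**Lemma 3.2.** *Let $2<\alpha<3$. There is a nondecreasing function $\delta$, depending only on $\alpha$, with $\delta(0)=0$ and $\delta(r)>0$ for $r>0$, which has the following property. For every $C$ as in Theorem 3.1, some convex 1-Lipschitz function $M$ on $X$ satisfies*

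$$M\big(\tfrac{x+z}2\big)\le\tfrac12M(x)+\tfrac12M(z)-\delta(\|x-z\|)\qquad(x,z\in C). \tag{7}$$

Proof : The heights of $\varepsilon$-trees in such sets have a common bound $H_\varepsilon$. Otherwise an ultraproduct of such sets would contain an infinite $\varepsilon$-tree. It would also satisfy (2), on choosing one representative of each point. This contradicts Theorem 3.1 and Proposition 2.2.

Let $f(x)=3^{-j}$, where $j$ is the greatest height of an $\varepsilon$-tree in $C$ rooted at $x$. If $\|x-z\|\ge\varepsilon$, then

$$f\big(\tfrac{x+z}2\big)\le\tfrac13\max\{f(x),f(z)\}\le\tfrac12f(x)+\tfrac12f(z)-3^{-H_\varepsilon}/6.$$

Define $g_\varepsilon(x)=\inf\{\mathbb Ef(\xi)+\|x-\mathbb E\xi\|/\varepsilon\}$, over finitely valued random points $\xi$ of $C$. This function is convex and $1/\varepsilon$-Lipschitz.

Let $x,z\in C$ with $\|x-z\|\ge4\varepsilon$. Take independent, nearly optimal $\xi,\xi'$ for these points, each of value at most one. Their means are at least $2\varepsilon$ apart, so $\|\xi-\xi'\|\ge\varepsilon$ with probability at least $\varepsilon/2$. On this event use their midpoint; elsewhere choose between them by a fair coin. The resulting competitor at $(x+z)/2$ gains $\varepsilon3^{-H_\varepsilon}/12$. Thus $M=\sum_{j\ge1}4^{-j}g_{2^{-j}}$ works. □

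**Theorem 3.3.** *Let $2<\alpha<3$, let Assumption 1 hold, and take $M$ from Lemma 3.2. If $s_k\to0$ and $\sum s_k=\infty$, then Algorithm 1 converges strongly to $x^*$, at a rate depending only on $\alpha$ and $\{s_k\}$.*

Proof : Put $\Phi_k=M(x^*)-M(x_k)-\langle p_k,x^*-x_k\rangle$. Then

$$2\delta(\|x_k-x^*\|)\le\Phi_k\le2\|x_k-x^*\|\le4 .$$

Let $r_k=\|x_{k+1}-x_k\|$. By (7), (1) with $z=x^*$, and pseudomonotonicity,

$$\Phi_{k+1}-\Phi_k\le-2\delta(r_k)+s_k\langle y_k,x^*-x_{k+1}\rangle\le s_k\big[\omega(s_k)-(\Phi_k/2)^\alpha\big],$$

where $\omega(s)=\sup_{0\le r\le2}(r-2\delta(r)/s)$ decreases to zero as $s\downarrow0$.

Fix $0<t\le1$, and suppose that $s_k\le1$ and $\omega(s_k)\le\frac12(t/2)^\alpha$ for $k\ge m$. If $\Phi_k\ge t$, the next step decreases it by at least $\frac12(t/2)^\alpha s_k$. If $\Phi_k<t$, then $\Phi_{k+1}\le2t$. Hence $\Phi_n\le2t$ once $(t/2)^\alpha\sum_{k=m}^{n-1}s_k>8$. Taking $t=\delta(\varepsilon)/2$ gives $\|x_n-x^*\|<\varepsilon$. □

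**Corollary 3.4.** *If, in addition, $T$ is $\alpha$-strongly monotone and is the restriction to $C$ of the subdifferential of a 1-Lipschitz convex function, then $\varepsilon^{-O(1)}$ evaluations suffice.*

Proof : Fix in advance any one such function for the set $C$, and use it as $M$. Integration along segments gives (7) with $\delta(r)=2^{-1-\alpha}r^\alpha$, so $\omega(s)=O(s^{1/(\alpha-1)})$. Repeat the last paragraph of the preceding proof with a constant step. □

## §4 Construction of α-Strongly Monotone Operators

In this section we construct $\alpha$-strongly monotone operators of small norm on sets of very large dimension. We introduce an object called a system and show that it yields such an operator. Then we show that exponentiating the dimension costs only a constant factor.

Fix $\beta=\alpha-2\in(0,1)$. The letter $K$ denotes constants depending only on $\alpha$. Let

$$D_n=\{1=x_0\ge x_1\ge\dots\ge x_n=0\}\subset\ell_\infty^{\,n-1}.$$

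We call $t=0,\dots,n$ *points* and $s=1,\dots,n$ *cells*. Cell $s$ has mass $\mu_s=x_{s-1}-x_s$. An interval of cells $I=(a,b]$ has *endpoints* $a,b$ and mass $\mu(I)=x_a-x_b$.

**Theorem 4.1.** *Let $2<\alpha<3$. For each $r\ge0$ there are $n_r\ge\operatorname{tow}(r)$ and a continuous $\alpha$-strongly monotone map $F_r:D_{n_r}\to\ell_1^{\,n_r-1}$ with $\|F_r(x)\|_1\le K^{r+1}$ for all $x$.*

A dot denotes differentiation along a Lipschitz curve. Inequalities containing dots are required almost everywhere along every such curve. We write $h=\dot x$ and $h(I)=h_a-h_b$. The derivative of a function vanishes wherever the function takes an extreme value, and we omit terms with a zero mass in the denominator.

**Definition 4.2.** A *marker* $c$ consists of a point $t_c$, a radius $\eta_c\in(0,1]$, and a Lipschitz weight $\theta_c:D_n\to[0,1]$. For $G\ge1$, a *$G$-system* on $D_n$ consists of countably many markers with $\sum_c\eta_c^{1+\beta}<\infty$, and Lipschitz functions $W_0,\dots,W_n$ and $U_0,\dots,U_{n+1}$. Writing $\pi_t=U_t-U_{t+1}$ and $Q=\sum_t\dot W_th_t$, we require:

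- (S1) $0\le U_t\le G$, and $\pi_t\ge|W_t|+\sum_{t_c=t}\eta_c^{1+\beta}\theta_c^2$.
- (S2) $\sum_c\eta_c^{2+\beta}\dot\theta_c^2\le GQ$.
- (S3) $\sum_{s=1}^n\mu_s\dot U_s^2\le G\big(Q+\sum_t\pi_th_t^2\big)$.
- (S4) For every $x$, every point $t$ and every $\eta\in(0,1]$, some marker has $\theta_c(x)=1$, $\eta/2<\eta_c\le\eta$ and $|x_{t_c}-x_t|\le\eta_c$.

Each marker will carry a local monotone operator, and $W$ compensates for the variation of the weights. The majorant $U$ allows us to cut a system off.

**Lemma 4.3.** *If $D_n$ has a $G$-system, it carries a continuous $\alpha$-strongly monotone map of norm at most $KG^2$.*

Proof : Interpolate $x$ and a direction $h$ linearly on $[0,n]$. Extend $x$ to $\mathbb R$ with slope $-1$, and extend $h$ by zero. Put $V_c(a)=\frac12(3\eta_c-|a|)_+^2$ and

$$\langle\Gamma_c(x),h\rangle=\int V_c\big(x(v)-x_{t_c}\big)\,h'(v)\,dv .$$

Move $x$ along a segment of $D_n$ with constant velocity $h$ during the time interval $[0,1]$. Let $k(v)=h(v)-h_{t_c}$. Since $k(t_c)=0$, integration by parts on each side of $t_c$ gives

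$$q_c:=\langle\dot\Gamma_c,h\rangle=\int V_c'\,kk'=\frac12\int_{|x(v)-x_{t_c}|<3\eta_c}k^2|x'|\,dv .$$

Also $\langle\Gamma_c,h\rangle=-\int V_c'\,x'k$. Hence $\|\Gamma_c\|_1\le K\eta_c^2$ and $\langle\Gamma_c,h\rangle^2\le K\eta_c^3q_c$.

Define $F=K_0GW+\sum_c\eta_c^{\beta-1}\theta_c^2\Gamma_c$. The series converges uniformly, and $\|F\|_1\le KG^2$ by (S1). Paired with $h$, the derivative of its term with index $c$ is at least

$$\tfrac12\eta_c^{\beta-1}\theta_c^2q_c-K\eta_c^{2+\beta}\dot\theta_c^2 .$$

For a large constant $K_0$, termwise integration and (S2) therefore give

$$\langle F(x+h)-F(x),h\rangle\ge\int_0^1\mathcal E,\qquad \mathcal E=\tfrac12\sum_c\eta_c^{\beta-1}\theta_c^2q_c .$$

On the middle third of the segment, $|h'|\le3|x'|$. Thus $h(v)=H(x(v))$, where $H$ is 3-Lipschitz and vanishes outside $[0,1]$. Choose $t$ with $|h_t|=\|h\|_\infty$, and let $m(\eta)$ be the mean of $H$ on $[x_t-\eta,x_t+\eta]$. This interval lies within $3\eta_c$ of $x_{t_c}$ for the marker supplied by (S4). So on it the mean square deviation of $H$ from a constant is at most $K\mathcal E\eta^{-\beta}$.

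It follows that $|m(\eta)-m(\eta/2)|\le K\mathcal E^{1/2}\eta^{-\beta/2}$. Also $|m(1)|\le K\mathcal E^{1/2}$, because $H$ vanishes on half of the corresponding interval. For dyadic $\eta$ we conclude that

$$\|h\|_\infty\le3\eta+K\mathcal E^{1/2}\eta^{-\beta/2}.$$

Taking $\eta$ between $\|h\|_\infty/12$ and $\|h\|_\infty/6$ gives $\|h\|_\infty^\alpha\le K\mathcal E$. A constant multiple of $F$ is the required map. □

The next lemma confines a system to a window of values. The loss of monotonicity is measured by a quadratic form $E$ that does not depend on the system.

**Lemma 4.4.** *Suppose $D_m$ has a $G$-system. For sequences $2=A_0\ge\dots\ge A_m=1$, put $\Delta_l=A_{l-1}-A_l$ and $E=\sum_{l=1}^{m-1}(\Delta_l+\Delta_{l+1})\dot A_l^2$. There are Lipschitz functions $w_l,u_l$ $(1\le l\le m)$ and $\vartheta_c\in[0,1]$ of $A$ such that:*

- *(a) $w_l$, $u_l$ and all $\vartheta_c$ with $t_c=l$ vanish unless $1.1<A_l<1.9$, and $0\le u_l\le G$.*
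- *(b) $|w_l|+\sum_{t_c=l}\eta_c^{1+\beta}\vartheta_c^2\le4(u_l-u_{l+1})+KG(\Delta_l+\Delta_{l+1})$ for $1\le l<m$.*
- *(c) $\sum_l\Delta_l\dot u_l^2+\sum_c\eta_c^{2+\beta}\dot\vartheta_c^2\le KG\big(\sum_l\dot w_l\dot A_l+KGE\big)$.*
- *(d) If $1.4\le A_l\le1.6$ and $0<\eta\le0.1$, some marker has $\vartheta_c=1$, $\eta/2<\eta_c\le\eta$ and $|A_{t_c}-A_l|\le\eta$.*

Proof : Fix a smooth $\zeta:\mathbb R\to[0,1]$ supported in $[1.1,1.9]$ and equal to one on $[1.3,1.7]$. Let $\phi(a)=\int_{-\infty}^a\zeta^4\big/\int\zeta^4$. Evaluate the given system at $y=(\phi(A_l))_l\in D_m$. With $\zeta_l=\zeta(A_l)$ and a constant $K_1$ to be chosen, set

$$u_l=\zeta_l^3U_l,\qquad w_l=\phi'(A_l)W_l-K_1u_l\Delta_l,\qquad \vartheta_c=\zeta_{t_c}^3\theta_c .$$

Property (a) is clear. Property (d) follows from (S4), since $\phi'>1$ on $[1.3,1.7]$. Next,

$$u_l-u_{l+1}\ge\zeta_l^3\pi_l-KG\Delta_{l+1}. \tag{8}$$

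Together with (S1) and $\phi'\le\frac52\zeta^4$, this gives (b).

For (c), write $k=\dot A$ and $P=\sum_l\zeta_l^3\pi_lk_l^2$. Since $\zeta$ is Lipschitz, $\zeta_l^5\Delta_l\le K(y_{l-1}-y_l)$. Hence (S3) and (S2) give

$$\sum_l\Delta_l\dot u_l^2\le KG(Q+P)+KG^2E,\qquad \sum_c\eta_c^{2+\beta}\dot\vartheta_c^2\le KG(Q+P). \tag{9}$$

Differentiating $w$, we find

$$\sum_l\dot w_lk_l=Q+\sum_l\phi''(A_l)W_lk_l^2+K_1\sum_lu_lk_l(k_l-k_{l-1})-K_1\sum_l\Delta_l\dot u_lk_l .$$

The second term is at least $-KP$, because $|\phi''|\le K\zeta^3$. By summation by parts and (8),

$$\sum_lu_lk_l(k_l-k_{l-1})\ge\tfrac12\sum_l(u_l-u_{l+1})k_l^2\ge\tfrac12P-KGE .$$

Fix $K_1$ so that the first three terms total at least $Q+P-KGE$. By the Cauchy–Schwarz inequality and (9), the last term has modulus at most $\frac12(Q+P)+KGE$. Thus $\sum_l\dot w_lk_l\ge\frac12(Q+P)-KGE$, and (9) yields (c). □

We next construct one operator that will absorb all the errors $E$. Let $n=2^d$, and regard the dyadic intervals as the nodes of a binary tree. Write $I'$ for the sibling of $I$ and $\hat I$ for its parent. For the root, use the conventions $\mu(I')=1$ and $\mu(\hat I)=2$. Put

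$$\sigma_I=\mu(I)\mu(I')\mu(\hat I)^{\beta-1}.$$

Let $\tau_I$ be the common value of $\sigma$ on the children of $I$, and let $\tau_I=\mu(I)^{1+\beta}$ if $I$ is a leaf.

**Lemma 4.5.** *There are Lipschitz functions $w_I^0$ on $D_n$ with $|w_I^0|\le K(\sigma_I+\tau_I)$ and $\sum_I\dot w_I^0h(I)\ge\beta R$, where*

$$R=\sum_I\mu(I')\mu(\hat I)^{\beta-1}h(I)^2+\sum_{I\text{ leaf}}\mu(I)^\beta h(I)^2 .$$

Proof : We use Rockafellar's monotone operator of a saddle function [15]. Let $L(a,b)=ab^2(a+b)^{\beta-1}$. It is concave in $a$, since $L=b^2[(a+b)^\beta-b(a+b)^{\beta-1}]$. With $t=b/(a+b)$,

$$\partial_2^2L=a(a+b)^{\beta-1}\big[2-4(1-\beta)t+(1-\beta)(2-\beta)t^2\big]\ge\beta a(a+b)^{\beta-1}.$$

Define

$$\Omega(a,b)=\partial_2L(b,a)-\partial_1L(a,b)+(a+b)^{1+\beta}-a^{1+\beta}.$$

This function is $C^1$ on the closed quadrant, is homogeneous of degree $1+\beta$, and vanishes on both axes. Hence $|\Omega(a,b)|\le Kab(a+b)^{\beta-1}$. Set $w^0=0$ at the root. Elsewhere set $w_I^0=\Omega(\mu(I),\mu(I'))$, adding $2\mu(I)^{1+\beta}$ at the leaves.

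In $\sum_I\dot w_I^0h(I)$, the mixed derivatives of $L$ cancel between siblings. The remaining derivatives of $L$ give at least $\beta$ times the first sum in $R$. The last two terms of $\Omega$ telescope to $-(1+\beta)\sum_{\text{leaves}}\mu(I)^\beta h(I)^2$. The added leaf terms contribute twice this amount with the opposite sign. □

We can now prove the inductive step.

**Lemma 4.6.** *If $D_{d+2}$ has a $G$-system, where $d\ge1$, then $D_{2^d}$ has a $KG$-system.*

Proof : *Step 1: chains.* Number the levels of the tree $l=1,\dots,d+1$, starting at the root. Let $\rho$ range over $\{(7/8)^j:j\ge0\}$. A node lies in the *window* $\rho$ if $\rho<\mu(I)<2\rho$. Each node lies in at most six windows. A node in a window has at most one child in that window, so the window splits into disjoint maximal parent–child chains.

To a chain associate the sequence $A$ that equals $\mu(I)/\rho$ on its levels, 2 before them and 1 after them. Apply Lemma 4.4 with $m=d+2$. For the node $I$ of level $l$ in the chain, set

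$$w_I^\rho=\rho^{1+\beta}w_l(A),\qquad u_I^\rho=\rho^{1+\beta}u_l(A).$$

For each $I$, each $\rho$ and each old marker $c$ with $t_c=l$, place at each endpoint of $I$ a new marker of radius $64\rho\eta_c$ and weight $\vartheta_c(A)$. Discard radii greater than one. When $I$ is outside the window, set these functions and weights equal to zero.

All these functions are Lipschitz on $D_{2^d}$. Indeed, $A$ can be computed from $I$: take the masses of $I$ and its ancestors, then the largest descendant mass at each lower level, divide by $\rho$, and truncate to $[1,2]$. By (a), the same formula gives zero outside the window. The sums $w_I=\sum_\rho w_I^\rho$ and $u_I=\sum_\rho u_I^\rho$ are also Lipschitz, since $\sum\rho^\beta<\infty$. The new radii satisfy the summability condition, and $0\le u_I\le KG\mu(I)^{1+\beta}$.

For a node in a chain,

$$\rho\Delta_l=\min\{\mu(I'),\,2\rho-\mu(I)\}. \tag{10}$$

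Also $\rho\Delta_{l+1}$ is at most the smaller child mass, or at most $\mu(I)$ for a leaf. Since $\dot A_l=h(I)/\rho$ on the chain and $\dot A_l=0$ elsewhere, we obtain

$$\rho^{1+\beta}\Delta_l\le K\sigma_I,\qquad\rho^{1+\beta}\Delta_{l+1}\le K\tau_I,\qquad\sum_{\rho,\ \text{chains}}\rho^{2+\beta}E\le KR. \tag{11}$$

In the last estimate, the terms containing $\Delta_{l+1}$ at an internal node are handled by writing $h(I)$ as the sum over its two children.

*Step 2: property (S2).* Put $v_I=K_2Gw_I^0+w_I$. Let $W_t^{\rm new}$ be the sum of $v_I$ over nodes with left endpoint $t$, minus the sum over nodes with right endpoint $t$. Then $Q^{\rm new}=\sum_I\dot v_Ih(I)$.

Multiply (c) by $\rho^{2+\beta}$ and sum over all chains. For a large constant $K_2$, Lemma 4.5 and (11) absorb the errors. By (a) and (10), $\rho\Delta_l\ge\min\{\mu(I),\mu(I')\}/20$ wherever $\dot u_I^\rho\neq0$. Hence

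$$\sum_I\frac{\min\{\mu(I),\mu(I')\}}{\mu(I)^{1+\beta}}\,\dot u_I^2+\sum_{c\text{ new}}\eta_c^{2+\beta}\dot\theta_c^2\le KG\,Q^{\rm new}. \tag{12}$$

This contains (S2).

*Step 3: property (S1).* Let $\lambda_I$ be the sum of $\eta_c^{1+\beta}\theta_c^2$ over the new markers that $I$ places at one of its endpoints. With $B=4\cdot64^2$, we have

$$|v_I|+\lambda_I\le B\Big(u_I-\sum_{J\text{ child of }I}u_J\Big)+KG(\sigma_I+\tau_I). \tag{13}$$

For the windows containing $I$, this follows from (b) and (11). Suppose instead that a window contains a child $J$ but not $I$. Then $J$ starts its chain, and by (a) either $u_J^\rho=0$ or the preceding $\Delta$ is at least $0.1$. So $u_J^\rho\le KG\sigma_J=KG\tau_I$, and (13) follows.

Put $\tilde u_I=u_I\mu(I)/\mu(\hat I)$, which is again Lipschitz. Since $0\le u_I-\tilde u_I\le KG\sigma_I$, inequality (13) remains true with $\tilde u$ in place of $u$. Define

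$$S(I)=B\tilde u_I+K_3G\,\mu(I)\mu(\hat I)^\beta,\qquad m_I=S(I)-\sum_{J\text{ child of }I}S(J).$$

Let $\pi_t^{\rm new}$ be the sum of $m_I$, and $p_t$ the sum of $\sigma_I+\tau_I$, over the nodes having $t$ as an endpoint. Set $U_t^{\rm new}=\sum_{t'\ge t}\pi_{t'}^{\rm new}$.

The coefficient of $K_3G$ in $m_I$ is $\mu(I)(\mu(\hat I)^\beta-\mu(I)^\beta)\ge\beta\sigma_I$, with an additional $\tau_I$ at a leaf. Each endpoint of an internal node $I$ is an endpoint of a child $J$, and $\sigma_J=\tau_I$. For a large constant $K_3$, (13) therefore gives

$$\pi_t^{\rm new}\ge|W_t^{\rm new}|+\sum_{t_c=t}\eta_c^{1+\beta}\theta_c^2+Gp_t . \tag{14}$$

Since $U_0^{\rm new}=2S(\text{root})\le KG$, property (S1) holds.

*Step 4: property (S3).* Fix a cell $s$. Let $I_0\supset\dots\supset I_d$ be the nodes containing it, with masses $z_i$, and let $J_i=I_i\setminus I_{i+1}$. Nodes containing $s$ have one endpoint $\ge s$, nodes to its right have two, and nodes to its left have none. Since $\sum_{I\subseteq J}m_I=S(J)$,

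$$U_s^{\rm new}=S(I_0)+\sum_{i<d}\pm S(J_i), \tag{15}$$

with the plus sign when $J_i$ lies to the right of $s$.

Put $\omega_i=z_i^\beta-z_{i+1}^\beta$, where $z_{d+1}=0$. Then $\sum_i\omega_i=1$, and

$$\beta\mu(J_i)z_i^{\beta-1}\le\omega_i\le\mu(J_i)z_i^{\beta-1}\qquad(i<d).$$

Let $H(I)$ be the maximum of $|h|$ over the endpoints of $I$ and of its children. If $e_i$ is the sum of $x$ over the two endpoints of $I_i$, then $\pm\mu(J_i)=e_{i+1}-e_i$ and $\dot e_0=0$. Summation by parts gives

$$\Big|\sum_{i<d}\pm z_i^\beta h(J_i)\Big|\le2\sum_{i\le d}\omega_iH(I_i).$$

The other terms in the derivative of (15) are estimated directly, using $u_J\le KG\mu(J)^{1+\beta}$. We obtain

$$|\dot U_s^{\rm new}|\le K|\dot u_{I_0}|+KG\sum_{i\le d}\omega_iH(I_i)+K\sum_{i<d}\omega_iz_i^{-\beta}|\dot u_{J_i}| .$$

Square this, apply Jensen's inequality, and sum over $s$ with weights $\mu_s$. The result is

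$$\sum_s\mu_s(\dot U_s^{\rm new})^2\le KG^2\sum_I\tau_IH(I)^2+K\sum_I\sigma_I\mu(\hat I)^{-2\beta}\dot u_I^2 .$$

The first term is at most $KG^2\sum_tp_th_t^2\le KG\sum_t\pi_t^{\rm new}h_t^2$, by (14). The second is at most $KGQ^{\rm new}$ by (12), since

$$\sigma_I\mu(\hat I)^{-2\beta}\le\min\{\mu(I),\mu(I')\}\,\mu(I)^{-1-\beta}.$$

This proves (S3).

*Step 5: property (S4).* Given $t$ and $\eta$, descend from the root through nodes $(a,b]$ with $a\le t\le b$. Let $I$ be the last one of mass at least $\eta/4$. The value of $x$ at some endpoint of $I$ is within $\eta/4$ of $x_t$.

Choose $\rho$ with $1.4\rho\le\mu(I)\le1.6\rho$, and apply (d) at the scale $\eta/(64\rho)\le0.1$. It gives a node nested with $I$ whose mass differs from $\mu(I)$ by at most $\eta/64$. The corresponding endpoint of this node carries a marker of weight one and radius in $(\eta/2,\eta]$. Its $x$-value is within $\eta/4+\eta/64<\eta/2$ of $x_t$. □

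Proof of Theorem 4.1 : On $D_5$ take $W=0$ and $U_t=2(6-t)$, with markers of weight one and radii $2^{-j}$, $j\ge0$, at every point. This is a 12-system. Put $n_0=5$ and $n_{r+1}=2^{n_r-2}$, so that $n_r\ge\operatorname{tow}(r)+4$. Apply Lemma 4.6 $r$ times, and then Lemma 4.3. □

## §5 Lower Bounds for Arbitrary Methods

We now add to the operators of §4 a convex function that hides the solution. The use of a maximum of staggered affine functions goes back to Nemirovski and Yudin [16].

**Lemma 5.1.** *Let $n\ge(32N^2)^N$, and let $F$ be continuous and $\alpha$-strongly monotone on $D_n$, with $\|F\|_1\le\kappa$. For every method using fewer than $N$ evaluations, there is a solvable problem with an $\alpha$-strongly monotone operator bounded by $17\kappa$ on which the error exceeds $1/4$ with probability at least $3/4$.*

Proof : Start with an interval $I_0$ of $(32N^2)^N$ cells. For $k=1,\dots,N$, choose $I_k$ uniformly among the $32N^2$ equal parts of $I_{k-1}$. With $\delta=1/(8N)$, put

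$$f_k(x)=\max_{1\le j\le k}\{1-\mu(I_j)-j\delta\},\qquad T=F+8\kappa\,\partial f_N .$$

This operator has the stated monotonicity and bound, and Proposition 2.3 gives a solution $x^*$. Testing $(P)$ at a point with all its mass in $I_N$ shows that $f_N(x^*)\le1/8$. Hence $x^*$ gives $I_N$ mass at least $3/4$.

We may assume that the method makes $N-1$ queries, and we regard its output as the $N$-th point. Consider the simulated run in which query $k$ is answered by $F+8\kappa\,\partial f_k$. Its $k$-th point depends only on $I_1,\dots,I_{k-1}$ and the method's randomness. By Markov's inequality, that point gives $I_k$ mass at least $\delta$ with probability at most $1/(4N)$.

With probability at least $3/4$, none of these $N$ events occurs. In that case $f_N=f_k$ near the $k$-th point for every $k$, so the simulated run is the true run. Its output gives $I_N$ mass less than $1/8$, and is therefore at distance at least $5/16$ from $x^*$. Averaging yields one fixed choice of intervals with the asserted failure probability. □

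Proof of Theorem 1.1 : Finiteness is Theorem 3.3. For the lower bound, take $F_r$ and $\kappa_r=K^{r+1}$ from Theorem 4.1. Put $\rho_r=L^{-r-1}$, with $L=L(\alpha)$ so large that $17\kappa_r\rho_r^{\alpha-1}\le2^{-r-1}$ for all $r$. Let

$$X=\Big(\bigoplus_{r\ge0}\ell_\infty^{\,n_r-1}\Big)_{\ell_\alpha},\qquad C=\prod_{r\ge0}\rho_rD_{n_r}.$$

Then $X$ is reflexive, and $C$ is compact and convex. If each $T_r$ is $\alpha$-strongly monotone on $D_{n_r}$ and bounded by $17\kappa_r$, the operator

$$T(x)=\big(\rho_r^{\alpha-1}T_r(x^{(r)}/\rho_r)\big)_{r\ge0}$$

is $\alpha$-strongly monotone and bounded by one. The problem $(P)$ splits into its components.

Given a small $\varepsilon$, let $r$ be the largest index with $\rho_r\ge4\varepsilon$, and put $N=\operatorname{tow}(r-2)$. For $r\ge5$ we have $(32N^2)^N\le\operatorname{tow}(r)\le n_r$. Use the operators of Lemma 5.1 in component $r$, and use $F_j$ in every other component $j$. Every method then needs at least $\operatorname{tow}(r-2)$ evaluations. Since $r=\log(1/\varepsilon)/\log L+O(1)$, the theorem follows. □

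**Remark 5.2.** For $\alpha\ge3$, we have $N_\alpha(\varepsilon)=\infty$ for small $\varepsilon$. With linear interpolation, define $\langle F(x),h\rangle=6\int_0^nh\,x\,|x'|$ on $D_n$. Then $\|F\|_1\le3$, and integration by parts gives

$$\langle F(x)-F(z),x-z\rangle=\tfrac32\int_0^n(x-z)^2\big(|x'|+|z'|\big)\ge\|x-z\|_\infty^3\ge\|x-z\|_\infty^\alpha .$$

So Lemma 5.1 applies with $\kappa=3$ and every $N$, and a fixed rescaling gives the claim.
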